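\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
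\newcommand{\cW}{\mathcal W}

\title{Efficient Change-point Estimation for Heteroscedastic Data\\ When the Dimension Far Exceeds the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately changes in the mean of $n$ independent $p$-dimensional observations can be located when each observation has its own unknown covariance matrix. These matrices have eigenvalues between known positive constants and are otherwise arbitrary. We assume $n=o(p)$ and a fixed number of changes, at distances proportional to $n$, whose squared sizes have a common order $d$ with $\sqrt p/n\ll d\lesssim\sqrt{p/n}$. For errors that are linear transforms of independent variables with bounded moments, we construct a process that approximates the log-likelihood of a univariate Gaussian change-point model with known, explicitly given variances. The construction estimates the number of changes consistently and gives asymptotically valid confidence sets with a universal critical value. For Gaussian errors, with the orientations of the means and of the covariance matrices unknown, we show that no estimator asymptotically improves on the univariate model. When $d\ll\sqrt{p/n}$, this identifies the local asymptotic minimax squared error, including its constant, and our estimator attains it. Segments far from a change can carry a fixed share of the information about its location, even under homoscedasticity.
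\end{abstract}

\tableofcontents

\section{Introduction}

High-dimensional measurements ordered by time or by genomic position are often summarized by dividing them into segments of constant mean. The segment boundaries are then the quantities of interest, and they should be reported with a measure of their uncertainty. This is difficult when the noise also changes along the sequence, because the accuracy of an estimated boundary depends on the covariance matrices of the observations next to it.

\citet{wu2023} found evidence of such heteroscedasticity in copy number data. Building on the U-statistics of \citet{chen2010} and \citet{wang2022}, they proved that a wild bootstrap gives a valid test for a mean change. They also combined the test with wild binary segmentation, and left the theory of estimation open. Two questions therefore remain. What is the best accuracy with which the changes can be located? Can this accuracy be reached, and reported, without a model for the heteroscedasticity?

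In this article we answer both questions, for $p$ much larger than $n$, in the model
\begin{equation}\label{model}
X_i=\mu_i+\xi_i,\qquad \xi_i=H_iZ_i,\qquad i=1,\dots,n.
\end{equation}
The vectors $Z_i\in\R^p$ are independent, with independent standardized entries whose moments are bounded. The $H_i$ are unknown $p\times p$ matrices. The eigenvalues of $\Sigma_i=H_iH_i^T$ lie between known positive constants, but the $\Sigma_i$ need not commute, repeat or vary smoothly. There are unknown integers $0=k_0<k_1<\dots<k_s<k_{s+1}=n$ such that
\[
\mu_i=\nu_r\ \text{ for } k_r<i\le k_{r+1},\qquad \Delta_r:=\nu_r-\nu_{r-1}\neq0 .
\]
We treat a fixed number of changes at distances proportional to $n$. Their sizes are comparable and satisfy $\sqrt p/n\ll\|\Delta_r\|^2\lesssim\sqrt{p/n}$. No sparsity is assumed.

Our results show that the information which the $i$th observation carries about $k_r$ is
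\begin{equation}\label{info}
I_{r,i}=\min_{a\in\R}\ \sum_{j=1}^n\frac{(\Delta_r^T\mu_j-a)^2}{\tr(\Sigma_i\Sigma_j)} .
\end{equation}
That is, locating $k_r$ is asymptotically as hard as locating $k$ in the univariate model
\begin{equation}\label{uni}
Y_i=1(i>k)+I_{r,i}^{-1/2}\varepsilon_i,\qquad \varepsilon_i\ \text{i.i.d. }N(0,1),
\end{equation}
in which everything except $k$ is known. In one direction, Theorem~\ref{thm:lik} recovers the log-likelihood of \eqref{uni} from the data. This is possible, although each $\Sigma_i$ is seen only once, because only the numbers $\tr(\Sigma_i\Sigma_j)$ are needed. In the other direction, Theorem~\ref{thm:lower} shows that no estimator improves on \eqref{uni} when the errors are Gaussian and the orientations of the means and of the covariance matrices are unknown. Together they give the exact local asymptotic minimax risk for $\|\Delta_r\|^2\ll\sqrt{p/n}$, and an optimal estimator of the exact location for $\|\Delta_r\|^2\asymp\sqrt{p/n}$ (Theorem~\ref{thm:eff}).

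Formula \eqref{info} has two features with no counterpart in fixed dimension. The efficient weights belong to pairs of observations. Also, the sum runs over the whole sample, so the usual practice of refining each change between its two neighbors can lose a fixed share of the information.

The closest earlier work on estimation is \citet{wangshao2023}, who obtained the rate, the limit law and confidence intervals for a U-statistic estimator of one change under a constant covariance matrix. Limit laws in other settings are given by \citet{bai2010} for panels and by \citet{kaul2021} for sparse changes, and \citet{pilliat2023} give minimax rates for detecting several changes. More recently, \citet{bastian2026} constructed intervals for coordinate-specific changes, \citet{liu2026} studied localization with maximum-type U-statistics, and \citet{song2026} proved the consistency of wild binary segmentation with a regularized Hotelling statistic. Several of these papers allow dependence structures or spacings that we exclude. We are not aware of an earlier efficiency bound with an exact constant in the regime considered here, even for constant $\Sigma_i$. For univariate data, the efficiency theory is due to \citet{ibragimov1981}, its constant to \citet{rubin1995}, and adaptation to unknown distributions to \citet{ritov1990}. Our confidence sets are the likelihood ratio sets of \citet{siegmund1988}, applied to the estimated likelihood.

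The lower bound removes unknown directions by invariance, as \citet{onatski2013} did for sphericity tests. What remains is a Gram matrix with no tractable density. A Gaussian approximation to the whole Gram matrix requires $n^3=o(p)$ even for $\Sigma_i=\Id$; see \citet{jiang2015}, \citet{bubeck2016} and, for anisotropic data, \citet{brennan2022}. We instead compare two Gram matrices with each other (Proposition~\ref{prop:gram}), which needs only $n=o(p)$.

Section~\ref{sec:method} defines the estimators and confidence sets. Section~\ref{sec:theory} gives the assumptions and theorems, Section~\ref{sec:examples} evaluates the bound in three designs, and Section~\ref{sec:conclusion} discusses what remains open. The proofs are in the appendix.

\section{Estimators and confidence sets}\label{sec:method}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put
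\[
V_{ij}=\tr(\Sigma_i\Sigma_j),\qquad v_{ij}=V_{ij}/p,\qquad \theta_{r,j}=\Delta_r^T(\mu_j-\nu_r),\qquad m_r=(\nu_{r-1}+\nu_r)/2 .
\]

\subsection{The efficient score}

To motivate the construction, take $i$ close to $k_r$ and ask on which side of the change it lies. Consider the statistics $\sum_jb_j(X_i-m_r)^TX_j$ with $\sum_jb_j=0$, and ignore the term $j=i$. The mean is $\pm\frac12\sum_jb_j\theta_{r,j}$ according to the side, and the leading part of the variance is $\sum_jb_j^2V_{ij}$. The ratio of mean to standard deviation is largest for
\begin{equation}\label{oracle}
b_{r,ij}=\frac{\theta_{r,j}-a_{r,i}}{V_{ij}},\qquad a_{r,i}=\frac{\sum_j\theta_{r,j}/V_{ij}}{\sum_j1/V_{ij}} .
\end{equation}
These weights satisfy
\begin{equation}\label{ident}
\sum_jb_{r,ij}=0,\qquad \sum_jb_{r,ij}\theta_{r,j}=\sum_jb_{r,ij}^2V_{ij}=I_{r,i}.
\end{equation}
The statistic then has mean $\pm I_{r,i}/2$ and variance about $I_{r,i}$, like the log-likelihood ratio $I_{r,i}(Y_i-1/2)$ in \eqref{uni}. We estimate its unknown ingredients with the help of small pilot samples.

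\subsection{Preliminary segmentation}

Let $\gamma=\gamma_n\in(0,1/3)$ be a tuning parameter. Independently of each other and of the data, assign the indices to disjoint pilot sets $\cP_1,\cP_2,\cP_3$, each with probability $\gamma$. Let $\cP$ be their union. Divide $\{1,\dots,n\}$ into $L=\lceil1/\gamma\rceil$ consecutive blocks $\cB_1,\dots,\cB_L$ whose lengths differ by at most one. Let $\bar X_b^{(u)}$ be the sample mean over $\cP_u\cap\cB_b$. For $2\le b\le L-1$, flag block $b$ if
\[
D_b:=\big(\bar X^{(1)}_{b+1}-\bar X^{(1)}_{b-1}\big)^T\big(\bar X^{(2)}_{b+1}-\bar X^{(2)}_{b-1}\big)>\gamma^{-3}\sqrt p/n .
\]
The estimated number of changes $\hat s$ is the number of maximal runs of flagged blocks. The window $\cW_r$ consists of the $r$th run and one more block on each side.

Let $\mathcal U_0,\dots,\mathcal U_{\hat s}$ be the intervals left after the windows are removed, and let $\cJ=\bigcup_g\mathcal U_g\setminus\cP$. With $\hat\nu_g^{(u)}$ the sample mean over $\cP_u\cap\mathcal U_g$, define
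\[
\hat m_r=\tfrac12\big(\hat\nu^{(1)}_{r-1}+\hat\nu^{(1)}_r\big),\qquad
\hat\theta_{r,j}=\big(\hat\nu^{(1)}_r-\hat\nu^{(1)}_{r-1}\big)^T\big(\hat\nu^{(2)}_g-\hat\nu^{(2)}_r\big)\quad(j\in\mathcal U_g).
\]
If any set needed for an average is empty, put $\hat s=0$.

\subsection{Estimation of the weights}

For $i\ne j$ we have $E(\xi_i^T\xi_j)^2=V_{ij}$, so there is one noisy observation of each $v_{ij}$. The matrix $(v_{ij})$ is positive semidefinite with bounded entries. \citet{chatterjee2015} showed that this structure suffices for estimation under independent noise. We use a regularized Nystr\"om formula \citep{williams2001}, so that the estimate of $v_{ij}$ depends only on $X_i$, $X_j$ and the pilot observations.

Let $N=|\cP_3|$ and let $\bar X^{(u)}$ be the sample mean over $\cP_u$. For $i\notin\cP_1\cup\cP_2$ and $l\in\cP_3$, put
\[
Q_{il}=p^{-1}\big\{(X_i-\bar X^{(1)})^T(X_l-\bar X^{(2)})\big\}^2\,1(i\ne l),\qquad q_i=N^{-1/2}(Q_{il})_{l\in\cP_3}.
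\]
Let $\hat K$ be the symmetric part of $N^{-1}(Q_{ll'})_{l,l'\in\cP_3}$. For distinct $i,j\notin\cP$, define
\[
\hat v_{ij}=q_i^T\Phi q_j,\qquad \Phi=\hat K(\hat K^2+\gamma^2\Id)^{-1},\qquad \hat w_{ij}=w(\hat v_{ij}).
\]
Here $w$ is a fixed function on $\R$ that lies between two positive constants, has bounded first and second derivatives, and equals $1/x$ on $[\kappa^{-2},\kappa^2]$. The constant $\kappa$ is that of Assumption~\ref{as:cov}.

\subsection{The estimated likelihood}

For $i\in\cW_r\setminus\cP$ and $j\in\cJ$, let
\[
\hat a_{r,i}=\frac{\sum_{j\in\cJ}\hat w_{ij}\hat\theta_{r,j}}{\sum_{j\in\cJ}\hat w_{ij}},\qquad
\hat b_{r,ij}=\frac{\hat w_{ij}(\hat\theta_{r,j}-\hat a_{r,i})}{p},
\]
\[
\hat\eta_{r,i}=\sum_{j\in\cJ}\hat b_{r,ij}(X_i-\hat m_r)^TX_j,\qquad
\hat I_{r,i}=\sum_{j\in\cJ}\hat b_{r,ij}\hat\theta_{r,j}\ge0 .
\]
For $i\in\cW_r\cap\cP$, put $\hat\eta_{r,i}=\hat I_{r,i}=0$. The estimated log-likelihood and cumulative information are
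\[
\hat\ell_r(k)=-\sum_{i\in\cW_r,\,i\le k}\hat\eta_{r,i},\qquad \hat t_r(k)=\sum_{i\in\cW_r,\,i\le k}\hat I_{r,i},\qquad k\in\cW_r .
\]
Let $\hat k_r$ be the smallest maximizer of $\hat\ell_r$. The confidence set of level $1-\alpha$ is
\[
\mathrm{CS}_r=\big\{k\in\cW_r:\ \hat\ell_r(k)\ge\hat\ell_r(\hat k_r)-c_\alpha\big\},\qquad c_\alpha=-\log\big(1-\sqrt{1-\alpha}\big).
\]
We also use an estimator of Pitman type,
\[
\tilde k_r=\min\{k\in\cW_r:\hat t_r(k)\ge\bar t_r\},\qquad
\bar t_r=\frac{\sum_{k\in\cW_r}\hat t_r(k)\hat I_{r,k}e^{\hat\ell_r(k)}}{\sum_{k\in\cW_r}\hat I_{r,k}e^{\hat\ell_r(k)}} .
\]
An estimator that is undefined, for example because $\hat s<r$, is set equal to one. An undefined confidence set is empty.

\section{Theoretical results}\label{sec:theory}

All parameters may depend on $n$, and limits are taken as $n\to\infty$. The constants $s$, $\kappa$, $C_0$ and $C_q$ below do not depend on $n$.

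\begin{assumption}\label{as:noise}
The $np$ variables $Z_{i,l}$ are independent with mean zero and variance one, and $E|Z_{i,l}|^q\le C_q$ for every $q\ge1$.
\end{assumption}

\begin{assumption}\label{as:cov}
The eigenvalues of every $\Sigma_i$ lie in $[1/\kappa,\kappa]$, where $\kappa$ is known.
\end{assumption}

\begin{assumption}\label{as:cp}
We have $s\ge1$ and $k_{r+1}-k_r\ge n/C_0$ for $0\le r\le s$. For some $d=d_n$, we have $d\le\|\Delta_r\|^2\le C_0d$ for $1\le r\le s$.
\end{assumption}

\begin{assumption}\label{as:rate}
We have $n=o(p)$, $\rho:=nd/\sqrt p\to\infty$ and $d\le C_0\sqrt{p/n}$.
\end{assumption}

\begin{assumption}\label{as:tune}
We have $\gamma\to0$, and $\gamma^a\rho\to\infty$ for every fixed $a>0$.
\end{assumption}

Assumption~\ref{as:noise} allows skewed errors whose laws change with $i$ and $l$. Assumptions~\ref{as:noise} and~\ref{as:cov} restrict the dependence between coordinates more than the conditions of \citet{wu2023}, but they impose no relation between different $\Sigma_i$. The condition $\rho\to\infty$ is the one under which the tests of that paper are consistent. There is no upper bound on $p$. Assumption~\ref{as:tune} asks that $\gamma$ decrease slowly. For example, $\gamma=1/\log\log n$ is admissible whenever $\rho\ge\log n$.

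The natural unit for the estimation error is
\[
h=\frac{p}{nd^2}=\frac n{\rho^2}.
\]
Assumption~\ref{as:rate} covers the whole range $1\lesssim h\ll n$. Since $V_{ij}\asymp p$, Assumption~\ref{as:cp} gives $I_{r,i}\asymp1/h$ uniformly in $i$. Define the information time
\[
t_r(k)=\sum_{i\le k}I_{r,i}-\sum_{i\le k_r}I_{r,i},\qquad\text{so that}\quad |t_r(k)|\asymp|k-k_r|/h .
\]
For a two-sided standard Brownian motion $B$, let $\Lambda(t)=B(t)-|t|/2$. In model \eqref{uni} with true location $k_r$, the log-likelihood ratio of $k$ against $k_r$ has the law of the process $\Lambda(t_r(k))$.

\begin{theorem}\label{thm:lik}
Under Assumptions~\ref{as:noise}--\ref{as:tune}, with probability tending to one, $\hat s=s$ and each $\cW_r$ contains all $k$ with $|k-k_r|\le\gamma n/2$. On an extension of the probability space there are independent copies $\Lambda_1,\dots,\Lambda_s$ of $\Lambda$ such that, for each $r$,
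\begin{equation}\label{approx}
\max_{k\in\cW_r}\frac{\big|\hat\ell_r(k)-\hat\ell_r(k_r)-\Lambda_r(t_r(k))\big|+\big|\hat t_r(k)-\hat t_r(k_r)-t_r(k)\big|}{1+|t_r(k)|}\xrightarrow{P}0 .
\end{equation}
\end{theorem}

After weighting, the heteroscedasticity acts only as a change of time. A change of time cannot increase the maximum of $\Lambda$, which explains why one critical value serves for all covariance sequences. To state the consequences, let
\[
\tau^{M}=\argmax_t\Lambda(t),\qquad \tau^{P}=\frac{\int te^{\Lambda(t)}dt}{\int e^{\Lambda(t)}dt}.
\]
It is known that $E(\tau^M)^2=26$ and $E(\tau^P)^2=16\zeta(3)\approx19.23$, where $\zeta$ is Riemann's zeta function \citep{ibragimov1981,rubin1995}.

\begin{theorem}\label{thm:cs}
Under Assumptions~\ref{as:noise}--\ref{as:tune}, the following hold for each $r$ and each $\alpha\in(0,1)$.
\begin{enumerate}
\item $\liminf P(k_r\in\mathrm{CS}_r)\ge1-\alpha$ and $\max_{k\in\mathrm{CS}_r}|k-k_r|=O_P(h)$. In particular, $\hat k_r-k_r=O_P(h)$.
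\item If $h\to\infty$, then $P(k_r\in\mathrm{CS}_r)\to1-\alpha$, $t_r(\hat k_r)\xrightarrow{d}\tau^M$ and $t_r(\tilde k_r)\xrightarrow{d}\tau^P$.
\end{enumerate}
\end{theorem}

Next we turn to optimality. Fix $r$ and $T>0$, and let $\cK_T=\{k:|t_r(k)|\le T\}$. For $k\in\cK_T$, let $\mu_i^{(k)}$ be the mean sequence with the $r$th change moved to $k$. For $\vartheta=(x,O,U)$, where $x\in\R^p$ and $O,U$ are orthogonal matrices, let $P_{k,\vartheta}$ be the law of independent observations
\begin{equation}\label{family}
X_i\sim N\big(x+O\mu_i^{(k)},\ U\Sigma_iU^T\big),\qquad i=1,\dots,n .
\end{equation}
The information \eqref{info} does not depend on $\vartheta$. In the next two theorems, a competing estimator $\check k$ may be randomized and may depend on everything in \eqref{family} except $(k,\vartheta)$. Thus it may know the other change points, all distances between the segment means, and all covariance matrices up to one common rotation.

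\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:cov}--\ref{as:rate} hold and fix $T$. There is a sequence $\delta_n\to0$ such that, for every probability vector $\pi$ on $\cK_T$, every loss $\mathsf L:\cK_T\times\{1,\dots,n\}\to[0,1]$ and every estimator $\check k$ in the Gaussian family \eqref{family},
\[
\sum_{k\in\cK_T}\pi_k\sup_\vartheta E_{k,\vartheta}\mathsf L(k,\check k)\ \ge\ \mathsf R(\pi,\mathsf L)-\delta_n ,
\]
where $\mathsf R(\pi,\mathsf L)$ is the Bayes risk in the univariate model \eqref{uni}.
\end{theorem}

For estimators that depend only on the distances $\|X_i-X_j\|$, the supremum may be restricted to $x=0$ and $U=\Id$. For them the bound holds at every fixed covariance sequence.

The estimators of Section~\ref{sec:method} attain the bound. Define the local risks
\begin{align*}
\mathcal R_{n,T}(\check k)&=\max_{k\in\cK_T}\sup_\vartheta E_{k,\vartheta}\big[\{t_r(\check k)-t_r(k)\}^2\wedge4T^2\big],\\
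\mathcal M_{n,T}(\check k)&=\frac1{|\cK_T|}\sum_{k\in\cK_T}\sup_\vartheta P_{k,\vartheta}(\check k\ne k).
\end{align*}
The truncation at $4T^2$ has no effect on estimators with values in $\cK_T$.

\begin{theorem}\label{thm:eff}
Let Assumptions~\ref{as:cov}--\ref{as:tune} hold, and consider the Gaussian family \eqref{family}.
\begin{enumerate}
\item (Diverging error) If $h\to\infty$, then
\[
\lim_{T\to\infty}\liminf_{n\to\infty}\ \inf_{\check k}\mathcal R_{n,T}(\check k)
=\lim_{T\to\infty}\limsup_{n\to\infty}\ \mathcal R_{n,T}(\tilde k_r)=16\zeta(3).
\]
\item (Bounded error) If $h=O(1)$, then
\[
\lim_{T\to\infty}\limsup_{n\to\infty}\Big\{\mathcal M_{n,T}(\hat k_r)-\inf_{\check k}\mathcal M_{n,T}(\check k)\Big\}=0 .
\]
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

In this section $h\to\infty$, and $I_{r,i}/I\to1$ uniformly in $i$ for some $I=I_n$. The minimax squared error for $k_r$, in the sense of Theorem~\ref{thm:eff}, is then $16\zeta(3)/I^2$.

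\subsection{One change and constant covariance}

If $s=1$, $k_1=cn$ and $\Sigma_i=\Sigma$, then $I=nc(1-c)\|\Delta_1\|^4/\|\Sigma\|_F^2$. The rate $1/I$ is the one found by \citet{wangshao2023}. Theorem~\ref{thm:eff} shows that it is optimal and supplies the constant. The limit law of the maximizer $\hat k_1$ has a second moment about $35\%$ above the bound.

\subsection{Recurring means}

Let $\Sigma_i=\Sigma$, and take four segments of equal length with means $0,\Delta,0,\Delta$. This is the mean pattern in the estimation study of \citet{wu2023}. For each of the three changes, $I=n\|\Delta\|^4/(4\|\Sigma\|_F^2)$. The two segments adjacent to a change, regarded as a sample on their own, have information $I/2$. By Theorem~\ref{thm:eff}, every estimator that uses only those two segments has at least four times the local minimax squared error of $\tilde k_r$. With $s+1$ alternating segments and $s$ odd, the factor is $(s+1)^2/4$.

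The reason is that the error comes mainly from not knowing the direction of $\Delta$. Distant segments help to learn this direction.

\subsection{Changing covariance shape}

Let $p$ be even and fix $0<\epsilon<1$. Let $\Sigma_i=\mathrm{diag}(\Id_{p/2},\epsilon\Id_{p/2})$ for odd $i$ and $\Sigma_i=\mathrm{diag}(\epsilon\Id_{p/2},\Id_{p/2})$ for even $i$. All observations have the same spectrum, so none is noisier than another. However, $V_{ij}=p\epsilon$ for indices of opposite parity and $V_{ij}=p(1+\epsilon^2)/2$ otherwise. For one change at $cn$,
\[
I=\frac{nc(1-c)\|\Delta_1\|^4}{p}\cdot\frac{(1+\epsilon)^2}{2\epsilon(1+\epsilon^2)} .
\]
If each $\Sigma_i$ is replaced by the average of the two matrices, the last factor becomes $4/(1+\epsilon)^2$. An unweighted score has the same mean and leading variance in both models. The heteroscedastic model nevertheless contains $(1+\epsilon)^4/\{8\epsilon(1+\epsilon^2)\}$ times as much information. This ratio is about $13$ for $\epsilon=0.01$ and is unbounded as $\epsilon\to0$.

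\section{Conclusion}\label{sec:conclusion}

Under the assumptions of Section~\ref{sec:theory}, locating a mean change under arbitrary heteroscedasticity reduces to a univariate Gaussian problem with the information \eqref{info}. The reduction can be carried out from the data, and it gives confidence sets without resampling. In the Gaussian family \eqref{family} it cannot be improved.

Several questions remain. First, the lower bound uses an unknown eigenbasis and $n=o(p)$. Better estimators may exist if the covariance matrices have known structure, or if $p$ is comparable to $n$. Second, we have not treated serial dependence, strong common factors, short segments, or jumps with $\|\Delta_r\|^2\gg\sqrt{p/n}$. Third, the results are asymptotic. We have not studied finite sample performance or the practical choice of $\gamma$, and we make no claim about the particular segmentation algorithm of \citet{wu2023}.

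\appendix
\section{Appendix}

Sections~\ref{app:prelim}--\ref{app:cs} analyze the estimators. Section~\ref{app:gram} proves the comparison inequality for Gram matrices, and Sections~\ref{app:lower} and~\ref{app:eff} use it to prove optimality. The letter $C$ denotes constants that do not depend on $n$. Assumption~\ref{as:rate} gives
\begin{equation}\label{rel}
n/h=\rho^2\le Cn,\qquad \frac d{\sqrt p}=\frac1{\rho h},\qquad d+\sqrt d\le C\sqrt{p/n},\qquad \frac{nd}p\to0 .
\end{equation}

\subsection{The pilot samples and the preliminary segmentation}\label{app:prelim}

Write $Y=\tO_q(x)$ if $(E|Y|^q)^{1/q}\le C\gamma^{-a}x$ for some constants $C$ and $a$, uniformly in any indices carried by $Y$. Write $Y=\tO(x)$ if this holds for every $q$. By H\"older's inequality, $\tO(x)\tO(y)=\tO(xy)$. By Assumption~\ref{as:tune} and \eqref{rel}, every power of $1/\gamma$ is negligible against every positive power of $\rho$ or $n$.

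We use the moment inequalities of \citet{whittle1960} in the following form. If $\xi=\sum_jc_j\xi_j$ with $\sum_jc_j^2=1$, then for a fixed vector $u$, a fixed matrix $M$ and every $q$,
\begin{equation}\label{mom}
(E|u^T\xi|^q)^{1/q}\le C\|u\|,\qquad \big(E|\xi^TM\xi-E\xi^TM\xi|^q\big)^{1/q}\le C\|M\|_F .
\end{equation}
In particular, the inner product of two independent vectors of this form has $L^q$ norm at most $C\sqrt p$.

Let $\mathbb H$ be the space of symmetric $p\times p$ matrices with inner product $\langle M,M'\rangle_{\mathbb H}=\tr(MM')/p$. Then $v_{ij}=\langle\Sigma_i,\Sigma_j\rangle_{\mathbb H}\in[\kappa^{-2},\kappa^2]$. Define two operators on $\mathbb H$ by
\[
\cT M=\frac1N\sum_{l\in\cP_3}\langle M,\Sigma_l\rangle_{\mathbb H}\Sigma_l,\qquad
\cT_nM=\frac1n\sum_{j=1}^n\langle M,\Sigma_j\rangle_{\mathbb H}\Sigma_j .
\]
With probability tending to one, the pilot sets satisfy
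\begin{enumerate}
\item[(S1)] $\gamma|\cB_b|/2\le|\cP_u\cap\cB_b|\le2\gamma|\cB_b|$ for all $u$ and $b$;
\item[(S2)] $\|\cT-\cT_n\|\le\gamma$;
\item[(S3)] $|\cP\cap(k_r-m,k_r+m]|\le\gamma^{1/2}m$ for all $r$ and all integers $m\ge1$.
\end{enumerate}
Indeed, by Chebyshev's inequality, (S1) fails with probability at most $C/(\gamma^3n)$. Given $N$, the set $\cP_3$ is a simple random sample, so the mean squared Hilbert--Schmidt norm of $\cT-\cT_n$ is at most $\kappa^4/N$. This gives (S2). By the maximal inequality for the reversed martingale of sample averages, (S3) fails with probability at most $6s\gamma^{1/2}$.

Until the end of Section~\ref{app:lik}, we condition on an arbitrary sequence of pilot sets satisfying (S1)--(S3). Let $\cF$ be the $\sigma$-field generated by the pilot observations.

\begin{lemma}\label{lem:seg}
Let $b_r$ be the index of the block containing $k_r$. With probability tending to one, every $b_r$ is flagged, and every flagged index is within distance one of some $b_r$.
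\end{lemma}

\begin{proof}
If $|b-b_r|\ge2$ for all $r$, the mean is constant on $\cB_{b-1}\cup\cB_b\cup\cB_{b+1}$. Then $ED_b^2\le Cp/(\gamma^2n)^2$ by (S1), and $b$ is flagged with probability at most $C\gamma^2$. The sum of these probabilities is $O(\gamma)$.

For large $n$, the blocks $\cB_{b_r-1}$ and $\cB_{b_r+1}$ lie in the two segments adjacent to $k_r$. By \eqref{rel} and \eqref{mom},
\[
D_{b_r}=\|\Delta_r\|^2+\tO\big(\sqrt p/n+\sqrt{d/n}\big)=\|\Delta_r\|^2+\tO(d/\rho).
\]
The threshold equals $\gamma^{-3}d/\rho=o(d)$, so $b_r$ is flagged with probability tending to one.
\end{proof}

Lemma~\ref{lem:seg} proves the first sentence of Theorem~\ref{thm:lik}. Outside its event, we redefine the flagged set to be $\{b_1,\dots,b_s\}$, which does not affect \eqref{approx}. The windows and $\cJ$ are then $\cF$-measurable and take at most $4^s$ values. Each window contains exactly one change, and $|\cJ|\ge n-C\gamma n$. Applying \eqref{mom} to each of the possible configurations gives
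\begin{equation}\label{pilot}
\hat\theta_{r,j}-\theta_{r,j}=\tO(d/\rho),\quad \|\hat m_r-m_r\|=\tO\big(\sqrt{p/n}\big),\quad (\hat m_r-m_r)^T(\mu_j-m_r)=\tO\big(\sqrt{d/n}\big).
\end{equation}
The first difference takes at most $s+1$ values as $j$ ranges over $\cJ$.

\subsection{The estimated weights}

Define $\mathcal S:\mathbb H\to\R^N$ by $\mathcal SM=N^{-1/2}(\langle M,\Sigma_l\rangle_{\mathbb H})_{l\in\cP_3}$. Then $\mathcal S^*\mathcal S=\cT$, and $K:=\mathcal S\mathcal S^*=N^{-1}(v_{ll'})$. For all $i$ and $j$, put
\[
\bar q_i=\mathcal S\Sigma_i,\qquad \bar v_{ij}=\bar q_i^T\Phi\bar q_j,\qquad \bar w_{ij}=w(\bar v_{ij}).
\]
The $\bar w_{ij}$ are $\cF$-measurable, and $\|\bar q_i\|\le\kappa^2$. Part (c) of the next lemma is what allows the same observations to be used in the weights and in the inner products.

\begin{lemma}\label{lem:w}
\begin{enumerate}
\item[(a)] $\max_{i\le n}n^{-1}\sum_{j=1}^n(\bar w_{ij}-1/v_{ij})^2\xrightarrow{P}0$.
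\item[(b)] For distinct $i,j\notin\cP$, we have $\hat w_{ij}-\bar w_{ij}=\alpha_{ij}+\beta_{ij}+\tO(1/n)$. Here $\alpha_{ij}$ is determined by $(\cF,X_i)$, $\beta_{ij}$ is determined by $(\cF,X_j)$, and both are $\tO(n^{-1/2})$.
\item[(c)] Let $i\notin\cP$. If the $c_j$ are $\cF$-measurable and $|c_j|\le1$, then
\[
\sum_{j\notin\cP\cup\{i\}}c_j(\hat w_{ij}-\bar w_{ij})\xi_i^T\xi_j=\tO_2(\sqrt p).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q^0_{il}=p^{-1}(\xi_i^T\xi_l)^21(i\ne l)$. For $i\ne l$, the vectors $\xi_i$, $\xi_l$ and the error averages over $\cP_1$ and $\cP_2$ are independent. Differences of means have norm at most $C\sqrt d$. Expanding the product and using \eqref{rel} and \eqref{mom}, we get
\[
(X_i-\bar X^{(1)})^T(X_l-\bar X^{(2)})=\xi_i^T\xi_l+\tO\big(\sqrt{p/n}\big).
\]
Hence
\begin{equation}\label{Q0}
Q_{il}=Q^0_{il}+\tO(n^{-1/2}),\qquad \|\Phi\|_F\le\gamma^{-2}\|\hat K\|_F=\tO(1).
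\end{equation}

(a) Let $\Xi=(Q^0_{ll'}-v_{ll'})_{l,l'\in\cP_3}$. Its entries have bounded fourth moments. For distinct $a,b,c$, the conditional expectation $\psi_b=E(\Xi_{ab}\Xi_{bc}\mid\xi_a,\xi_c)$ satisfies
\begin{align*}
p^2\psi_b={}&(\xi_a^T\Sigma_b\xi_a-V_{ab})(\xi_c^T\Sigma_b\xi_c-V_{bc})+2(\xi_a^T\Sigma_b\xi_c)^2\\
&+\sum_{l=1}^p(EZ_{b,l}^4-3)(H_b^T\xi_a)_l^2(H_b^T\xi_c)_l^2 .
\end{align*}
By \eqref{mom}, the right side has $L^2$ norm $O(p)$. For four distinct indices, it follows that
\[
E(\Xi_{ab}\Xi_{bc}\Xi_{cb'}\Xi_{b'a})=E(\psi_b\psi_{b'})=O(p^{-2}).
\]
Thus $E\tr(\Xi^4)\le CN^3+CN^4p^{-2}\le CN^3$. Together with \eqref{Q0}, this gives $\|\hat K-K\|=\tO_4(n^{-1/4})$.

Let $\varphi(x)=x/(x^2+\gamma^2)$, the real part of $(x-\mathrm i\gamma)^{-1}$. By the resolvent identity,
\[
\|\Phi-\varphi(K)\|\le\gamma^{-2}\|\hat K-K\|\xrightarrow{P}0 .
\]
Moreover, $\mathcal S^*\varphi(K)\mathcal S=\cT\varphi(\cT)=\Id-\Psi$, where $\Psi=\gamma^2(\cT^2+\gamma^2\Id)^{-1}$. Therefore
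\[
\bar v_{ij}=v_{ij}-\langle\Psi\Sigma_i,\Sigma_j\rangle_{\mathbb H}+o_P(1)
\]
uniformly in $i$ and $j$. Since $\|\Psi\|\le1$ and $\|\Psi\cT\Psi\|\le\gamma$, (S2) gives
\[
\frac1n\sum_j\langle\Psi\Sigma_i,\Sigma_j\rangle_{\mathbb H}^2=\langle\Psi\Sigma_i,\cT_n\Psi\Sigma_i\rangle_{\mathbb H}\le2\kappa^2\gamma
\]
for every $i$. Part (a) follows because $w$ is Lipschitz and $w(v_{ij})=1/v_{ij}$.

(b) Let $e_i=q_i-\bar q_i$ for $i\notin\cP$. We claim that, if a random vector $u$ and $\cF$ are jointly independent of $X_i$, then
\begin{equation}\label{dir}
\|u\|=\tO(x)\quad\Longrightarrow\quad u^Te_i=\tO(xn^{-1/2}).
\end{equation}
Let $e_i^0$ have entries $N^{-1/2}p^{-1}\{(\xi_i^T\xi_l)^2-\xi_l^T\Sigma_i\xi_l\}$. By \eqref{mom} and \eqref{Q0}, $\|e_i-e_i^0\|=\tO(n^{-1/2})$. Next,
\[
u^Te_i^0=p^{-1}\{\xi_i^TM\xi_i-\tr(M\Sigma_i)\},\qquad M=N^{-1/2}\sum_{l\in\cP_3}u_l\xi_l\xi_l^T .
\]
Separating the diagonal terms of $\|M\|_F^2=N^{-1}\sum_{l,l'}u_lu_{l'}(\xi_l^T\xi_{l'})^2$, we obtain
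\[
\|M\|_F^2\le\frac{\|u\|^2}N\Big[\max_l\|\xi_l\|^4+\Big\{\sum_{l\ne l'}(\xi_l^T\xi_{l'})^4\Big\}^{1/2}\Big]=\tO(x^2p^2/n).
\]
Here we used $n\le p$ and $\max_l\|\xi_l\|^2\le\kappa p+\{\sum_l(\|\xi_l\|^2-\tr\Sigma_l)^2\}^{1/2}=\tO(p)$. Applying \eqref{mom} conditionally on $M$ proves \eqref{dir}.

Now write
\[
\hat v_{ij}-\bar v_{ij}=e_i^T\Phi\bar q_j+\bar q_i^T\Phi e_j+e_i^T\Phi e_j .
\]
The first two terms are $\tO(n^{-1/2})$ by \eqref{dir}. For the third, let $z$ be an independent standard normal vector in $\R^N$. Then $\|\Phi z\|=\tO(1)$ by \eqref{Q0}, so $z^T\Phi e_j=\tO(n^{-1/2})$. Given the data, this variable is normal with variance $\|\Phi e_j\|^2$. Hence $\|\Phi e_j\|=\tO(n^{-1/2})$, and \eqref{dir} with $u=\Phi e_j$ gives $e_i^T\Phi e_j=\tO(1/n)$. Taylor's formula proves (b), with $\alpha_{ij}=w'(\bar v_{ij})e_i^T\Phi\bar q_j$ and $\beta_{ij}=w'(\bar v_{ij})\bar q_i^T\Phi e_j$.

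(c) The remainders in (b) contribute $n\,\tO(1/n)\,\tO(\sqrt p)=\tO(\sqrt p)$. Given $(\cF,X_i)$, the variables $c_j\alpha_{ij}\xi_i^T\xi_j$ are independent and centered, so their sum is $\tO_2(\sqrt p)$.

The remaining term is $\xi_i^Ty$, where $y=\sum_jc_j\beta_{ij}\xi_j$ is independent of $\xi_i$. Its second moment is at most $\kappa E\|y\|^2$. Given $\cF$, the summands of $y$ are independent. The Cauchy--Schwarz inequality, applied in each direction, gives $\|E(\beta_{ij}\xi_j\mid\cF)\|^2\le\kappa E(\beta_{ij}^2\mid\cF)$. Thus, for some $a$,
\[
E\|y\|^2\le\sum_jE(\beta_{ij}^2\|\xi_j\|^2)+\kappa n\sum_jE\beta_{ij}^2\le C\gamma^{-a}(p+n).
\]
This proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lik}}\label{app:lik}

Fix $r$ and drop it from $\theta,a,b,m,\eta,I$ and $t$. Define $\bar a_i$ and $\bar b_{ij}$ in the same way as $\hat a_i$ and $\hat b_{ij}$, with $\bar w$ in place of $\hat w$. Put $\bar b_{ij}=0$ for $j\notin\cJ$. These quantities are $\cF$-measurable, and $\sum_j\bar b_{ij}=0$.

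Recall that $w$ lies between positive constants and that $\cJ$ omits $o(n)$ indices. By Lemma~\ref{lem:w}(a) and \eqref{pilot}, there is an event $\mathcal E\in\cF$ with $P(\mathcal E)\to1$ on which, uniformly in $i$ and in $j\in\cJ$,
\[
\hat\theta_j-\theta_j=o(d),\quad \bar a_i-a_i=o(d),\quad |\bar b_{ij}|\le\frac{Cd}p,\quad \frac1n\sum_{j=1}^n(\bar b_{ij}-b_{ij})^2=o\Big(\frac{d^2}{p^2}\Big).
\]
The $o(\cdot)$ bounds can be taken deterministic. By \eqref{ident} and the Cauchy--Schwarz inequality, on $\mathcal E$ each of
\begin{equation}\label{three}
\sum_j\bar b_{ij}\theta_j,\qquad \sum_{j\in\cJ}\bar b_{ij}\hat\theta_j,\qquad \sum_j\bar b_{ij}^2V_{ij}
\end{equation}
equals $I_i+o(1/h)$, uniformly in $i$. In the next two steps $i\notin\cP$, sums over $j$ run over $\cJ$, and all variables are multiplied by the indicator of the $\cF$-measurable event $\mathcal E\cap\{i\in\cW_r\}$.

\subsubsection{Expansion of one score}

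By Lemma~\ref{lem:w}(b),
\[
\hat a_i-\bar a_i=\frac{\sum_j(\hat w_{ij}-\bar w_{ij})(\hat\theta_j-\bar a_i)}{\sum_j\hat w_{ij}}=\tO(dn^{-1/2}),
\]
and therefore
\begin{equation}\label{bdiff}
\hat b_{ij}-\bar b_{ij}=\frac{(\hat w_{ij}-\bar w_{ij})(\hat\theta_j-\bar a_i)-\hat w_{ij}(\hat a_i-\bar a_i)}p=\tO\Big(\frac d{p\sqrt n}\Big).
\end{equation}
Let $\sigma_i=-1$ for $i\le k_r$ and $\sigma_i=1$ for $i>k_r$, so that $\mu_i-m=\sigma_i\Delta_r/2$ on $\cW_r$. Put
\[
y_i=\sum_j\bar b_{ij}\xi_j,\qquad y_i'=\sum_j\bar b_{ij}(\mu_j-m).
\]
Since $\sum_j\hat b_{ij}=0$, we may replace $X_j$ by $X_j-m$ in the definition of $\hat\eta_i$. This gives
\begin{equation}\label{expand}
\hat\eta_i=\frac{\sigma_i}2\sum_j\bar b_{ij}\theta_j+\xi_i^T(y_i+y_i')+R_{i,1}+R_{i,2}+R_{i,3},
\end{equation}
where
\begin{align*}
R_{i,1}&=\sum_j(\hat b_{ij}-\bar b_{ij})\xi_i^T\xi_j,\\
R_{i,2}&=\sum_j(\hat b_{ij}-\bar b_{ij})\{(X_i-\hat m)^T(X_j-m)-\xi_i^T\xi_j\},\\
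R_{i,3}&=(\mu_i-\hat m)^Ty_i+(m-\hat m)^Ty_i' .
\end{align*}
We show that each remainder is $\tO_1(d/\sqrt p)$.

For $R_{i,1}$, insert \eqref{bdiff}. Lemma~\ref{lem:w}(c) bounds the first part directly. It also shows that $\sum_j\hat w_{ij}\xi_i^T\xi_j=\tO_2(\sqrt{np})$, which bounds the second part. In $R_{i,2}$, the expression in braces is $\tO(\sqrt{p/n})$ by \eqref{rel}--\eqref{pilot}, and \eqref{bdiff} gives the claim. For $R_{i,3}$, apply \eqref{mom} given $\cF$ and then \eqref{pilot}. This yields
\[
R_{i,3}=\tO\Big(\frac{d\sqrt n}p\sqrt{\frac pn}+\frac{nd}p\sqrt{\frac dn}\Big)=\tO(d/\sqrt p).
\]
Similarly, \eqref{bdiff} shows that $R_{i,4}:=\hat I_i-\sum_j\bar b_{ij}\hat\theta_j=\tO(n^{-1/2}/h)$. By \eqref{rel},
\begin{equation}\label{rem}
R_i:=|R_{i,1}|+\dots+|R_{i,4}|=\tO_1\big(1/(\rho h)\big).
\end{equation}

\subsubsection{Gaussian coupling}

Let $\mathcal G$ be generated by $\cF$ and $(X_j)_{j\in\cJ}$. Given $\mathcal G$, the errors at the non-pilot indices of all windows are independent and have their original laws. Write $\xi_i^Ty_i=\sum_lc_lZ_{i,l}$ with $c=H_i^Ty_i$. Since $\sum_j\bar b_{ij}^2\le C/(hp)$, \eqref{mom} and \eqref{three} give
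\[
E\big|\|c\|^2-I_i\big|=o(1/h),\qquad E\sum_lc_l^4\le\frac C{h^2p}.
\]
We use the following inequality of \citet{rio2009}; see also \citet{bobkov2018}. If independent centered variables $U_l$ have total variance $\sigma^2$, then the squared quadratic Wasserstein distance between the law of their sum and $N(0,\sigma^2)$ is at most $C\sigma^{-2}\sum_lEU_l^4$. For $U_l=c_lZ_{i,l}$, this bound is at most $C(\sum_lc_l^4)^{1/2}$.

Apply the conditional quantile transform to $\xi_i^Ty_i$, using an independent uniform variable at atoms. We obtain $\varepsilon_i$, standard normal given $\mathcal G$, with $E(\xi_i^Ty_i-\|c\|\varepsilon_i)^2\le C/(h\sqrt p)$. We also have $(\|c\|-I_i^{1/2})^2\le|\|c\|^2-I_i|$ and $\|y_i'\|^2\le C(nd/p)^2d=o(1/h)$. Consequently,
\begin{equation}\label{coup}
M_i:=\xi_i^T(y_i+y_i')-I_i^{1/2}\varepsilon_i\quad\text{satisfies}\quad EM_i^2=o(1/h)
\end{equation}
uniformly in $i$.

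For pilot indices, for indices outside $\cW_r$, and outside $\mathcal E$, take new independent standard normal variables $\varepsilon_i$. For pilot indices in the window, put $M_i=-I_i^{1/2}\varepsilon_i$ and $R_i=0$. Outside the window or outside $\mathcal E$, put $M_i=R_i=0$. Given $\mathcal G$, the $M_i$ are independent and centered, and the $\varepsilon_i$ are i.i.d.\ standard normal.

Define $B_r(0)=0$ and $B_r(t(i))-B_r(t(i-1))=-I_i^{1/2}\varepsilon_i$. Complete $B_r$ to a two-sided Brownian motion by independent bridges and increments, and let $\Lambda_r(t)=B_r(t)-|t|/2$. Since the windows are disjoint, $\Lambda_1,\dots,\Lambda_s$ are independent.

\subsubsection{Summation}

Take $k>k_r$; the case $k<k_r$ is symmetric. By (S3), the sum of $I_i$ over the pilot indices in $(k_r,k]$ is at most $C\gamma^{1/2}t(k)$. By \eqref{three} and \eqref{expand}, the numerator in \eqref{approx} is therefore bounded on $\mathcal E$ by
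\[
o(1)\,t(k)+\Big|\sum_{k_r<i\le k}M_i\Big|+\sum_{k_r<i\le k}R_i .
\]
Let $h_g=2^g\lceil h\rceil$ for $g\ge0$, and let $h_{-1}=0$. Since $h$ is bounded below, $1+t(k)\ge2^g/C$ whenever $h_{g-1}<k-k_r\le h_g$. By \eqref{rel}, only $O(\log\rho)$ values of $g$ occur. Doob's inequality, \eqref{coup} and (S3) give
\[
E\max_{k_r<k\le k_r+h_g}\Big|\sum_{k_r<i\le k}M_i\Big|\le o(1)\,2^{g/2},
\]
uniformly in $g$. Together with \eqref{rem}, this bounds the expectation on $\mathcal E$ of the maximum in \eqref{approx} by
\[
o(1)+o(1)\sum_{g\ge0}2^{-g/2}+C\gamma^{-a}\frac{\log\rho}\rho\to0 .
\]
This proves Theorem~\ref{thm:lik}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:cs}}\label{app:cs}

Fix $\epsilon\in(0,1/4)$ and work on the event that the maximum in \eqref{approx} is at most $\epsilon$. Every $k\in\mathrm{CS}_r$ satisfies $\hat\ell_r(k)-\hat\ell_r(k_r)\ge-c_\alpha$. Hence $t=t_r(k)$ satisfies $B_r(t)-|t|/4\ge-c_\alpha-1$. The set of such $t$ is almost surely bounded, and its law does not depend on $n$. This proves $\max_{k\in\mathrm{CS}_r}|k-k_r|=O_P(h)$.

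It follows that
\[
\hat\ell_r(\hat k_r)-\hat\ell_r(k_r)=\Lambda_r(t_r(\hat k_r))+o_P(1)\le\sup_t\Lambda_r(t)+o_P(1).
\]
The supremum is the larger of two independent standard exponential variables. It is at most $c_\alpha$ with probability $(1-e^{-c_\alpha})^2=1-\alpha$. This proves part 1.

Now let $h\to\infty$. The grid $t_r(\cW_r)$ has mesh $O(1/h)\to0$, and it extends a distance of order $\gamma\rho^2\to\infty$ on each side of zero. Almost surely, $\Lambda$ is continuous, tends to $-\infty$ in both directions and has a unique maximizer. Thus the inequality in the last display is an equality up to $o_P(1)$, and $t_r(\hat k_r)\xrightarrow{d}\tau^M$.

By \eqref{approx}, the measure with mass $\hat I_{r,k}$ at $t_r(k)$ converges in probability to Lebesgue measure on bounded intervals. On the event above, its mass on $[-x,x]$ is at most $C(1+x)$ for all $x>0$. The integrands in the numerator and denominator of $\bar t_r-\hat t_r(k_r)$ are bounded by $C(1+|t|)\exp\{B_r(t)-|t|/4\}$, so the tails are negligible. Therefore $\bar t_r-\hat t_r(k_r)\xrightarrow{d}\tau^P$. Finally, $\hat t_r(\tilde k_r-1)<\bar t_r\le\hat t_r(\tilde k_r)$ and \eqref{approx} give $t_r(\tilde k_r)=\bar t_r-\hat t_r(k_r)+o_P(1)$. \hfill$\Box$

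\subsection{A comparison inequality for Gram matrices}\label{app:gram}

Identify a $q\times p$ matrix with the vector of its stacked rows. An operator $D$ on $\R^{q\times p}$ is then a $q\times q$ array of $p\times p$ blocks $D_{ij}$. Let $\Tr_pD$ be the $q\times q$ matrix with entries $\tr D_{ij}$. Note that $\|\Tr_pD\|_F\le\sqrt p\,\|D\|_F$. If $X\sim N(0,\cC)$, then $EXX^T=\Tr_p\cC$.

\begin{proposition}\label{prop:gram}
Let $p\ge\max(4q,20)$. Let $X\sim N(0,\cC_0)$ and $X'\sim N(0,\cC_1)$ be $q\times p$ matrices, where $\cC_0$ and $\cC_1$ have eigenvalues in $[1/\kappa,\kappa]$. Put $D=\cC_1-\cC_0$. Then the total variation distance between the laws of the Gram matrices satisfies
\[
\TV\big(XX^T,X'X'^T\big)\le\frac C{\sqrt p}\Big(\sqrt q\,\|D\|_F+\|\Tr_pD\|_F\Big),
\]
where $C$ depends only on $\kappa$.
\end{proposition}

For the full matrices, Pinsker's inequality gives $\TV(X,X')\le C\|D\|_F$. The proposition gains a factor $\sqrt{q/p}$ when the expected Gram matrices agree. Bounding total variation by Gaussian integration by parts is a standard method; see, for example, \citet{nourdin2013}. The gain comes from first projecting onto the row space of $X$.

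\begin{proof}
For $0\le z\le1$, let $\cC_z=\cC_0+zD$, and let $E$ refer to $X\sim N(0,\cC_z)$. Put $G=XX^T$, and let $\lambda$ be its smallest eigenvalue.

\emph{Step 1: $E\lambda^{-4}\le Cp^{-4}$.} Write $X=\kappa^{-1/2}W+X''$, where $W$ is standard Gaussian and independent of $X''$. Project the rows of $X$ onto a subspace of dimension $m=p-q$ that is determined by $X''$ and orthogonal to its rows. This gives $G\succeq\kappa^{-1}W_0W_0^T$, where $W_0$ is a $q\times m$ standard Gaussian matrix. Proposition~10.4 of \citet{halko2011} states that, for $m-q\ge4$ and $x\ge1$,
\[
P\Big(\lambda_{\min}(W_0W_0^T)^{-1/2}\ge\frac{e\sqrt m}{m-q+1}\,x\Big)\le x^{-(m-q+1)} .
\]
Since $m-q\ge p/2\ge10$, integration proves the claim.

\emph{Step 2: projection.} Let $F(X)=f(XX^T)$, where $f$ is smooth, compactly supported and bounded by one in absolute value. Put $\mathcal L=D\cC_z^{-1}$ and $Y=\mathcal LX\in\R^{q\times p}$. Differentiating the Gaussian density and integrating by parts, we get
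\[
\frac{d}{dz}EF(X)=\frac12E\tr(D\nabla^2F)=\frac12E\langle Y,\nabla F\rangle,\qquad EYX^T=\Tr_pD .
\]
The rows of $\nabla F$ lie in the row space of $X$. For $\delta>0$, put
\[
S=(G+\delta\Id)^{-1}X,\qquad P_\delta=X^TS,\qquad u=YP_\delta .
\]
Then $0\preceq P_\delta\preceq\Id$, and $P_\delta$ tends to the projection onto that row space as $\delta\to0$. Hence $E\langle Y,\nabla F\rangle=\lim_{\delta\to0}E\langle u,\nabla F\rangle$.

The field $u$ is smooth, with derivatives of polynomial growth. Let $\psi=\langle\cC_z^{-1}X,u\rangle-\operatorname{div}u$. Integration by parts gives
\[
E\langle u,\nabla F\rangle=E(F\psi),\qquad E\psi^2=E\langle u,\cC_z^{-1}u\rangle+E\tr\{(\nabla u)^2\},
\]
where $\nabla u$ is the Jacobian. Therefore
\begin{equation}\label{div}
|E\langle u,\nabla F\rangle|^2\le\kappa E\|u\|_F^2+E\|\nabla u\|_F^2 .
\end{equation}

\emph{Step 3: the size of $u$ and $\nabla u$.} The derivative of $u$ in a direction $A\in\R^{q\times p}$ is
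\[
(\mathcal LA)P_\delta+Y(\Id-P_\delta)A^TS+YS^TA(\Id-P_\delta).
\]
Let $A$ run over the standard basis of $\R^{q\times p}$, and define
\[
\Gamma_1=\sum_A\|(\mathcal LA)X^T\|_F^2,\qquad \Gamma_2=q\|Y\|_F^2,\qquad \Gamma_3=\|YX^T\|_F^2 .
\]
We have $\|S\|^2\le1/\lambda$, $\|S\|_F^2\le q/\lambda$ and $\|YS^T\|_F^2\le\Gamma_3/\lambda^2$. Also $\sum_A\|MAM'\|_F^2=\|M\|_F^2\|M'\|_F^2$ for conformable matrices, and likewise with $A^T$ in place of $A$. It follows that
\begin{equation}\label{ubound}
\|u\|_F^2\le\frac{\Gamma_3}\lambda,\qquad \|\nabla u\|_F^2\le3\Big(\frac{\Gamma_1+\Gamma_2}\lambda+\frac{p\,\Gamma_3}{\lambda^2}\Big).
\end{equation}
For a fixed matrix $M$, we have $E\|MX^T\|_F^2\le\kappa q\|M\|_F^2$. Thus $E\Gamma_1+E\Gamma_2\le Cq\|D\|_F^2$. The derivative of $YX^T$ in the direction $A$ is $(\mathcal LA)X^T+YA^T$. The Gaussian Poincar\'e inequality, applied to each entry, gives
\[
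E\Gamma_3\le\|\Tr_pD\|_F^2+2\kappa(E\Gamma_1+E\Gamma_2).
\]
Each $\Gamma_j$ is a sum of squares of polynomials of degree at most two. Gaussian hypercontractivity therefore gives $(E\Gamma_j^2)^{1/2}\le9E\Gamma_j$.

By Step 1, \eqref{ubound} and the Cauchy--Schwarz inequality, the right side of \eqref{div} is at most $Cp^{-1}(q\|D\|_F^2+\|\Tr_pD\|_F^2)$. This holds uniformly in $\delta$ and $z$. Integrate over $z$ and take the supremum over $f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We again drop the index $r$. Constants may depend on $T$, and all bounds are uniform in $k\in\cK_T$, $\pi$ and $\mathsf L$. Since $0\le\mathsf L\le1$, changing each law in an experiment by at most $\delta$ in total variation changes its Bayes risk by at most $\delta$.

\subsubsection{Reduction to centered Gaussian laws}

Let $X$ be the $n\times p$ data matrix. Let $J$ be an $(n-1)\times n$ matrix with $JJ^T=\Id$ and $J\one=0$. We bound the supremum over $\vartheta$ from below by an average, taking $x\sim N(0,\sigma^2\Id)$ and $O,U$ Haar distributed, all independent.

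Let $\sigma\to\infty$ with $n$ fixed. For each $k$, the total variation distance between the laws of $(JX,\bar X)$ and $(JX,x)$ tends to zero. Since $x$ is independent of $JX$, the sample mean $\bar X$ can be discarded. The law of $JX$ is invariant under right multiplication by orthogonal matrices, so its Gram matrix is sufficient for $k$. The law of this Gram matrix is unchanged if we set $U=\Id$ and keep $O$ Haar distributed.

With $U=\Id$, we can write $JX=F_kO_1^T+\xi'$. Here $O_1$ is a uniformly distributed $p\times s$ matrix with orthonormal columns, and $\xi'$ is independent of $O_1$ with law $N(0,\cC)$, where
\[
\cC=(J\otimes\Id)\,\mathrm{diag}(\Sigma_1,\dots,\Sigma_n)\,(J^T\otimes\Id).
\]
The $(n-1)\times s$ matrix $F_k$ satisfies $F_kF_k^T=J\Theta_kJ^T$ with $\Theta_k=(\mu_i^{(k)T}\mu_j^{(k)})_{i,j}$, and $\|F_k\|_F^2\le Cnd$.

Represent $O_1$ as $W(W^TW)^{-1/2}$, where $W$ is a $p\times s$ standard Gaussian matrix. Then
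\[
E\|O_1-W/\sqrt p\|_F^2\le E\|W^TW/p-\Id\|_F^2=s(s+1)/p .
\]
Replacing $O_1$ by $W/\sqrt p$ therefore changes the law of $JX$ by at most $C\sqrt{nd/p}\to0$ in total variation. It remains to bound the Bayes risk when one observes the Gram matrix of a sample from
\[
N(0,\cC_k),\qquad \cC_k=\cC+p^{-1}(J\Theta_kJ^T)\otimes\Id .
\]
Write $\cC_*=\cC_{k_r}$. The eigenvalues of $\cC$ lie in $[1/\kappa,\kappa]$, and $\|\cC_k-\cC\|\le Cnd/p\to0$.

\subsubsection{An exponential family with nearly the same Gram matrix}

Let $\chi_i=1(k_r<i\le k)-1(k<i\le k_r)$, so that $\mu_i^{(k)}=\mu_i-\chi_i\Delta_r$ and $\|\chi\|^2\le Ch$. Then
\begin{equation}\label{theta}
\Tr_p(\cC_k-\cC_*)=J\big(-\chi\theta^T-\theta\chi^T+\|\Delta_r\|^2\chi\chi^T\big)J^T .
\end{equation}
The first two terms have Frobenius norm at most $Cd\sqrt{nh}=C\sqrt p$. The third has norm at most $Cdh=C\sqrt p/\rho$. In particular, $\|\cC_k-\cC_*\|_F\le C$.

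Using the weights \eqref{oracle}, define
\[
A_k=-(\chi_ib_{ij}+\chi_jb_{ji})_{i,j\le n},\qquad \mathcal A_k=(JA_kJ^T)\otimes\Id,\qquad \cC_k'=(\cC_*^{-1}-\mathcal A_k)^{-1}.
\]
By \eqref{ident}, $\sum_jb_{ij}^2\le\kappa^2I_i/p$, and hence
\begin{equation}\label{Anorm}
\|A_k-A_{k'}\|_F^2\le C|t(k)-t(k')|/p .
\end{equation}
Since $A_{k_r}=0$, we get $\|\mathcal A_k\|_F\le C$ and $\|\mathcal A_k\|\le Cp^{-1/2}$. For large $n$, the eigenvalues of $\cC_k$ and $\cC_k'$ lie in $[1/(2\kappa),2\kappa]$. The Neumann series and $\|\cC_*-\cC\|\to0$ give
\begin{equation}\label{neumann}
\|\cC_k'-\cC_*-\cC\mathcal A_k\cC\|_F\to0 .
\end{equation}

Let $\Pi=J^TJ=\Id-\one\one^T/n$, and let $\circ$ denote the entrywise product. Multiplying out the blocks shows that
\[
\Tr_p(\cC\mathcal A_k\cC)=J\{(\Pi A_k\Pi)\circ V\}J^T .
\]
Because $\sum_jb_{ij}=0$, the $i$th entry of $A_k\one$ is $-\sum_j\chi_jb_{ji}=O(hd/p)$. Therefore
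\begin{equation}\label{center}
\|\Pi A_k\Pi-A_k\|_F\le2\|A_k\one\|/\sqrt n\le C/(\rho\sqrt p).
\end{equation}
The matrix $A_k\circ V$ has entries $-\chi_i(\theta_j-a_i)-\chi_j(\theta_i-a_j)$. Since $J\one=0$,
\[
J(A_k\circ V)J^T=-J(\chi\theta^T+\theta\chi^T)J^T .
\]
Comparing this with \eqref{theta}, and using \eqref{neumann} and \eqref{center}, we obtain
\[
\|\cC_k'-\cC_k\|_F\le C,\qquad \|\Tr_p(\cC_k'-\cC_k)\|_F=o(\sqrt p).
\]
By Proposition~\ref{prop:gram} and $n=o(p)$, the laws of the Gram matrix under $N(0,\cC_k)$ and $N(0,\cC_k')$ are at distance $o(1)$. Observing the whole matrix can only lower the Bayes risk. It therefore suffices to show that the Bayes risk for the family $N(0,\cC_k')$, $k\in\cK_T$, is $\mathsf R(\pi,\mathsf L)+o(1)$.

\subsubsection{The likelihood ratios}

Let $E$ now refer to $Y\sim N(0,\cC_*)$. The density of $N(0,\cC_k')$ with respect to this law is
\[
\mathcal Z_k=\frac{e^{S_k}}{Ee^{S_k}},\qquad S_k=\tfrac12\big\{\langle Y,\mathcal A_kY\rangle-E\langle Y,\mathcal A_kY\rangle\big\}.
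\]
Let $\chi'$ correspond to $k'$. By $\|\cC_*-\cC\|\to0$, \eqref{center} and \eqref{ident},
\begin{align*}
\Cov(S_k,S_{k'})&=\tfrac12\tr(\cC_*\mathcal A_k\cC_*\mathcal A_{k'})=\tfrac12\sum_{i,j}(A_k)_{ij}(A_{k'})_{ij}V_{ij}+o(1)\\
&=\sum_i\chi_i\chi_i'I_i+\sum_{i,j}\chi_i\chi_j'b_{ij}b_{ji}V_{ij}+o(1).
\end{align*}
The first sum is $\Cov\{B(t(k)),B(t(k'))\}$. The second is $O(h^2d^2/p)=O(\rho^{-2})$.

Let $S$ be a linear combination of boundedly many $S_k$ with bounded coefficients. It is a centered Gaussian quadratic form whose eigenvalues are $O(p^{-1/2})$ and have a bounded sum of squares. Hence
\begin{equation}\label{mgf}
\log Ee^{S}=\tfrac12\Var S+O(p^{-1/2}).
\end{equation}

Put $\mathcal Z_k^0=e^{\Lambda(t(k))}$. The two Bayes risks to be compared are $E\Upsilon(\mathcal Z)$ and $\mathsf R(\pi,\mathsf L)=E\Upsilon(\mathcal Z^0)$, where
\[
\Upsilon(z)=\min_{1\le j\le n}\sum_k\pi_k\mathsf L(k,j)z_k,\qquad |\Upsilon(z)-\Upsilon(z')|\le\sum_k\pi_k|z_k-z_k'| .
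\]
By Pinsker's inequality and \eqref{Anorm}, both $E|\mathcal Z_k-\mathcal Z_{k'}|$ and $E|\mathcal Z^0_k-\mathcal Z^0_{k'}|$ are at most $C|t(k)-t(k')|^{1/2}$.

Fix $\epsilon>0$. Choose at most $2T/\epsilon+1$ points of $\cK_T$ whose values of $t$ are $\epsilon$-dense in $t(\cK_T)$. Replace each likelihood ratio by the one at the nearest chosen point. Both risks change by at most $C\sqrt\epsilon$. They become expectations of one function of boundedly many variables, and this function is 1-Lipschitz in the maximum norm.

From any subsequence, extract a further one along which the number of chosen points is constant and their values of $t$ converge. By \eqref{mgf}, the two vectors of likelihood ratios have the same limit law. Their coordinates are nonnegative with mean one, as are those of the limit. The convergence therefore holds in the Wasserstein distance of order one, that is, uniformly over 1-Lipschitz functions. Thus
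\[
\limsup_n\ \sup_{\pi,\mathsf L}|E\Upsilon(\mathcal Z)-\mathsf R(\pi,\mathsf L)|\le C\sqrt\epsilon .
\]
Letting $\epsilon\to0$ proves the theorem. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

Every sequence of laws $P_{k,\vartheta}$ with $k\in\cK_T$ satisfies Assumptions~\ref{as:noise}--\ref{as:tune}, after $C_0$ is enlarged. Moving the change from $k_r$ to $k$ alters $O(h)=o(n)$ terms of \eqref{info}. It therefore multiplies each $I_{r,i}$ by $1+o(1)$, uniformly in $i$. Hence Theorems~\ref{thm:lik} and~\ref{thm:cs} apply along every such sequence, with information time $\{1+o(1)\}\{t_r(\cdot)-t_r(k)\}$.

\medskip
\noindent\textbf{The case $h\to\infty$.} Theorem~\ref{thm:cs} gives
\[
\mathcal R_{n,T}(\tilde k_r)\to E\{(\tau^P)^2\wedge4T^2\}\le16\zeta(3).
\]
For the lower bound, apply Theorem~\ref{thm:lower} with $\pi_k$ proportional to $I_{r,k}$ and with the truncated squared error divided by $4T^2$. The truncated squared error is at least the squared error of the projection of $t_r(\check k)$ onto $[-T,T]$. Its Bayes risk in \eqref{uni} is therefore at least the mean squared error of the posterior mean of $t_r(k)$.

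If the true $t_r(k)$ tends to $Tx$, the error of this posterior mean is a ratio of Riemann sums. It is bounded by $2T$ and converges in law to
\[
\tau_{T,x}=\int_{-T(1+x)}^{T(1-x)}te^{\Lambda(t)}dt\Big/\int_{-T(1+x)}^{T(1-x)}e^{\Lambda(t)}dt .
\]
The prior law of $t_r(k)$ tends to the uniform law on $[-T,T]$. Consequently,
\[
\liminf_n\inf_{\check k}\mathcal R_{n,T}(\check k)\ge\frac12\int_{-1}^1E\tau_{T,x}^2\,dx .
\]
For $|x|<1$, we have $\tau_{T,x}\to\tau^P$ almost surely as $T\to\infty$. Fatou's lemma completes the proof of part 1.

\medskip
\noindent\textbf{The case $h=O(1)$.} Now the spacings $I_{r,i}$ lie between two positive constants. Let $\Omega_k$ be the event that $\Lambda(t_r(k')-t_r(k))<0$ for every $k'\ne k$ in $\{1,\dots,n\}$. We claim that
\[
P_{k,\vartheta}(\hat k_r=k)=P(\Omega_k)+o(1)
\]
uniformly in $k\in\cK_T$ and $\vartheta$. By \eqref{approx}, the points $k'$ with $|t_r(k')-t_r(k)|>x$ affect either event with a probability whose upper limit tends to zero as $x\to\infty$. The remaining points give boundedly many normal variables with variances bounded below. With probability tending to one, none of these variables is within $o(1)$ of zero. The claim follows from \eqref{approx} and the continuity of $\Lambda$.

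For the uniform prior and zero--one loss, the Bayes rule in \eqref{uni} maximizes the likelihood over $\cK_T$. Its probability of success at $k$ exceeds $P(\Omega_k)$ by at most
\[
P\Big(\sup_{|t|\ge T-|t_r(k)|}\Lambda(t)\ge0\Big).
\]
The average of this bound over $\cK_T$ tends to zero as $T\to\infty$, uniformly in large $n$. Part 2 now follows from Theorem~\ref{thm:lower}. \hfill$\Box$

\end{document}
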